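\documentclass[lettersize,journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{microtype}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sig}{\overline{\sigma}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\top}{\mathsf{T}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\begin{document}

\title{Exact Worst-Case Concentration of Stochastic Trajectories under Time-varying Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
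\maketitle

\begin{abstract}
We consider It\^o systems in $\R^n$, on a finite horizon, whose drift is globally contracting in a time-varying, state-independent metric and whose possibly state-dependent noise is bounded in that metric. For every tube of metric balls around the noise-free trajectory, we determine exactly the supremum of the exit probability over this class. The answer is a crossing probability of one scalar process, built from the running maximum of a squared Bessel process with a linear term removed. A coupling shows that this process dominates the rescaled squared deviation at all times at once. At a single time, the worst-case tail is at most twice the chi-square tail, and the factor $2$ is optimal in every dimension. For a general tube, either the worst-case exit probability is $1$ or it lies between $\mI/(\mI+50)$ and $2\mI$, where $\mI$ is an explicit one-dimensional integral. The resulting radii are strictly smaller than the single-time and trajectory-level radii of Liu, Ma, Yu and Chen.
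\end{abstract}

\section{Introduction}

A common way to certify a noisy control system is to plan a noise-free trajectory and surround it by a tube that contains the true trajectory with probability $1-\delta$. Obstacles are then inflated by the radius of the tube \cite{erosion,stl}. Any slack in the radius removes feasible plans, so it matters which tubes the available model information can justify.

For nonlinear systems this information usually comes from contraction theory. Mean-square estimates \cite{pham} lead to radii of order $\delta^{-1/2}$. Using the averaged moment generating function (AMGF), Jafarpour, Liu and Chen obtained the order $\sqrt{n+\log(1/\delta)}$ at a single time \cite{reach} and along trajectories \cite{tube}. Liu, Ma, Yu and Chen \cite{source} extended these bounds to time-varying rates and metrics, and tubes in the same setting are used for temporal-logic planning in \cite{stl}. The three theorems of \cite{source} have the right order in $\delta$. They are sufficient conditions, however, for radii of prescribed forms, and they incur the losses of a Chernoff bound and, on long horizons, of a union bound.

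Sharper comparisons are known in neighboring settings. For isotropic additive noise, the comparison theorem of Ikeda and Watanabe \cite{iw} bounds the deviation by a Bessel process. When the noise is only bounded above, such a domination fails, although convex expectations can still be compared in dimension one \cite{hajek}. For scalar martingales the worst-case probabilities at a single time are known exactly \cite{lili}. For vector martingales with norm-bounded increments, Ju\v{s}kevi\v{c}ius and \v{S}ileikis \cite{js} prove a Gaussian tail comparison up to a constant. Cox and Robinson \cite{cox} solve radially symmetric control problems for martingales whose covariance has fixed trace. They use \emph{tangential motion}, under which the radius grows deterministically; see also \cite{fkr}. We borrow this mechanism for our extremal systems.

In this paper we give a necessary and sufficient condition for a tube to be valid for all systems with a given contraction rate, state-independent metric and noise bound in that metric. The main tool is a pathwise coupling with a single scalar process (Theorem~\ref{thm:coupling}). It yields the smallest valid radius at a single time (Theorem~\ref{thm:single}) and our main result, the exact worst-case exit probability of an arbitrary tube (Theorem~\ref{thm:exact}). We then evaluate this probability by an explicit integral, up to constants that depend on neither the dimension, the horizon nor the tube (Theorem~\ref{thm:integral}). Each of the three radii of \cite{source} is strictly reduced, and no bound that uses the same data can improve on Theorem~\ref{thm:exact}.

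\textit{Notations}: $\|\cdot\|$ is the Euclidean norm, $\|x\|_M^2=x^\top Mx$, and $a^+=\max\{a,0\}$. Throughout,
\[
\kappa=n-1,
\]
and $B$ is a standard Brownian motion in $\R^n$ started at $0$. The chi-square law with $n$ degrees of freedom has density $\varphi(z)\propto z^{n/2-1}e^{-z/2}$, upper tail $F(z)=\int_z^\infty\varphi$, and upper quantiles $q_\delta=F^{-1}(\delta)$.

\section{Problem Formulation and Preliminaries}

On a finite horizon $[0,T]$ we compare the solutions of
\begin{align}
\dd X_t&=f(X_t,t)\,\dd t+g_t(X_t)\,\dd W_t,\label{eq:sde}\\
\dot x_t&=f(x_t,t),\label{eq:ode}
\end{align}
with the same deterministic initial state $X_0=x_0\in\R^n$. Here $W$ is a Wiener process of any finite dimension, and all inputs and feedback laws are absorbed into $f$. The coefficients are measurable. Uniformly in $t$, they are Lipschitz in the state and of linear growth, and $f$ is $C^1$ in the state.

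We fix bounded measurable functions $c_t\in\R$ and $\sig_t>0$, and a Lipschitz curve $M_t$ of symmetric positive definite matrices. No sign is imposed on $c_t$.

\begin{assumption}\label{as:noise}
For all $x$ and $t$,
$M_t^{1/2}g_t(x)g_t(x)^\top M_t^{1/2}\preceq\sig_t^2I$.
\end{assumption}

\begin{assumption}\label{as:contr}
For almost every $t$ and all $x$,
\[
\partial_xf(x,t)^\top M_t+M_t\,\partial_xf(x,t)+\dot M_t\preceq2c_tM_t .
\]
\end{assumption}

Let $\mC$ be the class of systems that satisfy both assumptions. We use the quantities $\psi_t,\Psi_t$ of \cite{source} and abbreviate their combination by $v_t$:
\[
\psi_t=\int_0^tc_s\dd s,\quad
\Psi_t=\int_0^t\sig_s^2e^{-2\psi_s}\dd s,\quad
v_t=e^{2\psi_t}\Psi_t .
\]

The hypothesis $g_tg_t^\top\preceq\sigma^2I$ of \cite{source} implies Assumption~\ref{as:noise} with $\sig_t^2=\sigma^2\lambda_{\max}(M_t)$, which is the value used there. The two are equivalent when $M_t$ is a multiple of the identity. Our answers do not depend on $M_t$. They are therefore also optimal under the hypotheses of \cite{source}, among bounds expressed through $n$, $c_t$ and $\sig_t$.

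\begin{problem}\label{pb:single}
Given $t\in(0,T]$ and $\delta\in(0,1)$, find the smallest $r$ such that $\PP(\|X_t-x_t\|_{M_t}\le r)\ge1-\delta$ for every system in $\mC$.
\end{problem}

\begin{problem}\label{pb:tube}
Given any function $r:[0,T]\to[0,\infty]$, called a tube, compute
\[
P^*(r)=\sup_{\mC}\PP\big(\exists t\le T:\ \|X_t-x_t\|_{M_t}>r_t\big).
\]
\end{problem}

The tube is \emph{valid at level $\delta$} if $P^*(r)\le\delta$. No regularity of $r$ is needed, because the exit event is open in the space of continuous paths.

For comparison, put
\begin{equation}\label{eq:old}
\gamma_{\varepsilon,\delta}=\frac{n}{\varepsilon^2}\log\frac1{1-\varepsilon^2}+\frac2{\varepsilon^2}\log\frac1\delta,\qquad\varepsilon\in(0,1).
\end{equation}
Theorems 1 and 2 of \cite{source} give the squared radius $v_t\gamma_{\varepsilon,\delta}$ at a single time and $e^{2\psi_t}\Psi_T\gamma_{\varepsilon,\delta}$ along the trajectory. Its Theorem 3 is recalled in Section~\ref{sec:strong}.

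Besides It\^o calculus we use three classical facts.
\begin{enumerate}
\item[(F1)] (Dambis--Dubins--Schwarz \cite[Ch.~V]{ry}.) A continuous local martingale $N$ with $N_0=0$ can be written as $N_t=w(\langle N\rangle_t)$, where $w$ is a standard Brownian motion on an extension of the probability space.
\item[(F2)] (Transfer \cite[Thm.~6.10]{kall}.) Let $(w',B')$ be a random element of a product of Polish spaces, and let $w$ have the law of $w'$. On an extension of the space carrying $w$, there is $B$ such that $(w,B)$ has the law of $(w',B')$.
\item[(F3)] (Hypercontractivity \cite{nelson}.) Let $\xi,\xi'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, $0\le\rho\le1$. For every Borel set $A$,
$\PP(\xi\in A,\xi'\in A)\le\PP(\xi\in A)^{2/(1+\rho)}$.
\end{enumerate}

\section{Exact Concentration at a Single Time}

This section introduces the comparison process, proves that it dominates every system in $\mC$, and solves Problem~\ref{pb:single}.

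\begin{definition}\label{def:Z}
Let $U_s=\|B_s\|^2-\kappa s$ and $U^*_s=\max_{s'\le s}U_{s'}$. The \emph{envelope process} is
\[
Z_s=\kappa s+U^*_s=\max_{s'\le s}\big\{\|B_{s'}\|^2+\kappa(s-s')\big\}.
\]
For $u>0$ let $\tau_u=\inf\{s:U_s=u\}$, and let $\tau_\infty=\infty$.
\end{definition}

To interpret $Z$, suppose that the radial component of the noise driving $B$ is switched off at time $s'$. The squared radius then grows at the deterministic rate $\kappa$. The value $Z_s$ is the result of the best switching time, chosen with hindsight.

Define $k(y)=y\,\varphi(\kappa+y)$ for $0<y<\infty$, and $k(\infty)=0$. This function is bounded and continuous on $(0,\infty]$. The next lemma plays the role of the reflection principle in dimension $n$.

\begin{lemma}\label{lem:reflect}
Let $\pi(h)=\PP(\|e_1+B_h\|^2>1+\kappa h)$ for $h>0$, where $e_1$ is the first coordinate vector. Then:
\begin{enumerate}
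\item $\pi$ is nondecreasing and $\pi(0+)=1/2$.
\item For $u>0$ and $0\le a<b$,
\begin{equation}\label{eq:density}
\PP(a<\tau_u\le b)\le2\int_a^bk(u/s)\frac{\dd s}s .
\end{equation}
In particular, $\PP(\tau_u\le b)\le2F(\kappa+u/b)$.
\item For $u>0$, $F(\kappa+u)\le\pi(1/u)\,\PP(\tau_u\le1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\xi$ a standard Gaussian vector,
$\pi(h)=\PP(2\xi_1+\sqrt h(\|\xi\|^2-\kappa)>0)$, so $\pi(0+)=1/2$.
Let $m=\sqrt{1+\kappa h}$ and let $p_h$ be the density of $e_1+B_h$. We differentiate $1-\pi(h)=\int_{\|y\|\le m}p_h$, using the heat equation, the divergence theorem and $\dd m/\dd h=\kappa/(2m)$. With $\ell=y/m$ this gives
\begin{align*}
\pi'(h)&=\int_{\|y\|=m}\Big(\frac{m-\ell_1}{2h}-\frac\kappa{2m}\Big)p_h\,\dd S\\
&=\frac1{2h}\int_{\|y\|=m}\Big(\frac1m-\ell_1\Big)p_h\,\dd S .
\end{align*}
For $n=1$ the integral is a sum over two points.

On the sphere, $p_h$ is proportional to $e^{\lambda\ell_1}$ with $\lambda=m/h$. Let $\Phi(\lambda)$ be the uniform average of $e^{\lambda\ell_1}$ over unit vectors $\ell$; this is the function underlying the AMGF of \cite{reach}. The weighted mean of $\ell_1$ is $\mu=\Phi'(\lambda)/\Phi(\lambda)\ge0$. The function $x\mapsto\Phi(\|x\|)$ is the average of $e^{\langle\ell,x\rangle}$ and equals its own Laplacian. Hence $\Phi''+\kappa\Phi'/\lambda=\Phi$. Cauchy--Schwarz gives $\Phi''/\Phi\ge\mu^2$, and so
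\[
\mu^2+\frac\kappa\lambda\,\mu\le1=\frac1{m^2}+\frac\kappa\lambda\cdot\frac1m .
\]
Thus $\mu\le1/m$ and $\pi'\ge0$, which proves 1).

By the strong Markov property, rotation invariance and scaling,
\begin{equation}\label{eq:renewal}
F\Big(\kappa+\frac ub\Big)=\PP(U_b>u)
=\E\Big[\pi\Big(\frac{b-\tau_u}{u+\kappa\tau_u}\Big);\tau_u<b\Big].
\end{equation}
Taking $b=1$ gives 3). Next subtract from \eqref{eq:renewal} the same identity at time $a$, both sides being $0$ if $a=0$. By 1), the event $\{\tau_u<a\}$ contributes a nonnegative amount, and on $\{a\le\tau_u<b\}$ the integrand is at least $1/2$. Also $\PP(\tau_u=b)\le\PP(U_b=u)=0$. Since $\frac{\dd}{\dd s}F(\kappa+u/s)=k(u/s)/s$, we obtain 2).
\end{proof}

The bound on $\mu$ is a classical inequality for ratios of Bessel functions \cite{amos}. The consequence $\pi\ge1/2$ is a bound on a noncentral chi-square median, of the kind studied in \cite{sen}.

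We now state the comparison theorem. Its proof runs the system and a Bessel process with the same martingale part, and controls their values and their clocks together.

\begin{thm}\label{thm:coupling}
Suppose that Assumptions~\ref{as:noise} and~\ref{as:contr} hold. On an extension of the probability space there is a standard Brownian motion $B$ in $\R^n$ whose envelope process satisfies, almost surely,
\begin{equation}\label{eq:coupling}
\|X_t-x_t\|_{M_t}^2\le e^{2\psi_t}Z_{\Psi_t}\quad\text{for all }t\in[0,T].
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: the squared deviation.} Put
\begin{equation}\label{eq:Y}
L_t=e^{-\psi_t}M_t^{1/2},\quad Y_t=L_t(X_t-x_t),\quad Q_t=\|Y_t\|^2 .
\end{equation}
Let $\ell_t=Y_t/\|Y_t\|$, with $\ell_t=e_1$ when $Y_t=0$. Let
\[
\Sigma_t=\sig_t^{-2}M_t^{1/2}g_t(X_t)g_t(X_t)^\top M_t^{1/2},\quad
\alpha_t=\ell_t^\top\Sigma_t\ell_t .
\]
We have $0\preceq\Sigma_t\preceq I$. Completing $\ell_t$ to an orthonormal basis shows that
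\begin{equation}\label{eq:trace}
0\le\alpha_t\le1,\qquad\tr\Sigma_t\le\kappa+\alpha_t .
\end{equation}
Write $d_t=X_t-x_t$. Integrating Assumption~\ref{as:contr} along the segment from $x_t$ to $X_t$ gives, for almost every $t$,
\[
2d_t^\top M_t\big(f(X_t,t)-f(x_t,t)\big)+d_t^\top(\dot M_t-2c_tM_t)d_t\le0 .
\]
By It\^o's formula, the drift of $Q_t=e^{-2\psi_t}d_t^\top M_td_t$ is $e^{-2\psi_t}$ times this expression, plus $\dot\Psi_t\tr\Sigma_t$. With \eqref{eq:trace} we get
\begin{equation}\label{eq:decomp}
Q_t=N_t+A_t+\kappa\Psi_t-K_t,\qquad A_t=\int_0^t\alpha\,\dd\Psi .
\end{equation}
Here $K$ is continuous and nondecreasing, $N$ is a continuous local martingale, both start at $0$, and
$\langle N\rangle_t=4\int_0^tQ\,\dd A$.

\emph{Step 2: the coupling.} By (F1), $N_t=w(\langle N\rangle_t)$. For a Brownian motion $B$ in $\R^n$, the martingale $\|B_s\|^2-ns$ has quadratic variation $H_s=4\int_0^s\|B_{s'}\|^2\dd s'$. Almost surely the zero set of $B$ is Lebesgue null and $H$ increases strictly to infinity. Apply (F1) to this martingale, and then (F2). We obtain $B$ on an extension of our space such that, with the same $w$,
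\[
\|B_s\|^2=w(H_s)+ns\quad\text{for all }s\ge0 .
\]
The rest of the proof is pathwise, so no adaptedness is required.

Set $\theta_t=H^{-1}(\langle N\rangle_t)$ and $R_t=\|B_{\theta_t}\|^2$. The function $\theta$ is continuous and nondecreasing, and $R_t=N_t+n\theta_t$. A change of variables gives $4\int_0^tR\,\dd\theta=H_{\theta_t}=\langle N\rangle_t$. It also shows that the $\dd\theta$-measure of $\{R=0\}$ is the Lebesgue measure of $\{s\le\theta_T:B_s=0\}$. Hence, as measures on $[0,T]$,
\begin{equation}\label{eq:clocks}
R\,\dd\theta=Q\,\dd A,\qquad\one_{\{R=0\}}\dd\theta=0 .
\end{equation}

\emph{Step 3: the comparison.} Define
\begin{align*}
\Delta_t&=(Q_t-\kappa\Psi_t)-(R_t-\kappa\theta_t)=A_t-K_t-\theta_t,\\
\Theta_t&=\theta_t-\Psi_t .
\end{align*}
Both functions are continuous, have bounded variation and vanish at $0$. Moreover $Q-R=\Delta-\kappa\Theta$. The measure
\[
\dd(\Delta^++\Theta^+)=\one_{\{\Delta>0\}}\dd\Delta+\one_{\{\Theta>0\}}\dd\Theta
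\]
is carried by three sets, and it is nonpositive on each.
\begin{itemize}
\item On $\{\Delta>0,\Theta>0\}$ it equals $\dd A-\dd K-\dd\Psi\le0$.
\item On $\{\Delta>0,\Theta\le0\}$ we have $Q>R\ge0$. By \eqref{eq:clocks}, $\dd A=(R/Q)\dd\theta\le\dd\theta$, so $\dd\Delta\le0$.
\item On $\{\Delta\le0,\Theta>0\}$ we have $Q\le R$. By \eqref{eq:clocks}, $\dd\theta=\one_{\{R>0\}}(Q/R)\dd A\le\dd\Psi$, so $\dd\Theta\le0$.
\end{itemize}
It follows that $\Delta\le0$ and $\Theta\le0$ on $[0,T]$. Therefore
\[
Q_t-\kappa\Psi_t\le U_{\theta_t}\le U^*_{\Psi_t},
\]
which is \eqref{eq:coupling}.
\end{proof}

The state dimension entered only through \eqref{eq:trace}. If in addition $\tr(M_tg_tg_t^\top)\le(n'-1)\sig_t^2$ everywhere for an integer $1\le n'<n$, then \eqref{eq:coupling} and all upper bounds below hold for that system with $n'$ in place of $n$.

Although $Z$ is defined with hindsight, its crossing probabilities can be approached by systems in $\mC$.

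\begin{lemma}\label{lem:attain}
Let $0<t_1<\dots<t_j\le T$ and $b_1,\dots,b_j\in\R$. With $Q$ as in \eqref{eq:Y},
\[
\sup_{\mC}\PP(\exists i:Q_{t_i}-\kappa\Psi_{t_i}>b_i)\ge\PP(\exists i:U^*_{\Psi_{t_i}}>b_i).
\]
Systems with linear drift suffice on the left.
\end{lemma}

\begin{proof}
Call the right side $P$, and let $a_i=b_i^+$. By the law of the iterated logarithm at $0$, almost surely $U^*_s>0$ for all $s>0$. So $P$ is unchanged when $b_i$ is replaced by $a_i$. Since $U^*$ is nondecreasing, we may discard every index $i$ for which a later index has level at most $a_i$. We may thus assume $0\le a_1<\dots<a_j$. Fix $\epsilon\in(0,1)$ and choose $\eta>0$ with
\[
\PP(\exists i:U^*_{\Psi_{t_i}}\ge a_i+\eta)\ge P-\epsilon .
\]
Put $t_0=0$. Let $a(t)=a_i$ on $(t_{i-1},t_i]$, with $a(0)=a_1$ and $a(t)=a_j$ for $t>t_j$.

Take a Lipschitz function $\phi:\R\to[0,1]$ equal to $1$ on $(-\infty,\eta]$ and to $0$ on $[(1+\epsilon)\eta,\infty)$. Define
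\begin{align*}
\chi_t(y)&=\phi\big(\|y\|^2-\kappa\Psi_t-a(t)\big),\\
G_t(y)&=I-(1-\chi_t(y))\,yy^\top/\|y\|^2,\qquad G_t(0)=I .
\end{align*}
The function $\chi_t$ equals $1$ for $\|y\|^2\le\eta$ and vanishes outside a fixed ball. Hence $G_t$ is Lipschitz, uniformly in $t$. Also $G_tG_t^\top\preceq I$. Consider the system with $x_0=0$ and
\begin{equation}\label{eq:extremal}
f(x,t)=-L_t^{-1}\dot L_tx,\quad g_t(x)=\sig_tM_t^{-1/2}G_t(L_tx),
\end{equation}
where $\dot L_t$ is set to $0$ on the null set on which it is undefined. Assumption~\ref{as:noise} holds. Differentiating $L_t^\top L_t=e^{-2\psi_t}M_t$ shows that Assumption~\ref{as:contr} holds with equality. For this system $\dd Y_t=\dot\Psi_t^{1/2}G_t(Y_t)\dd W_t$, so $D_t=Q_t-\kappa\Psi_t$ satisfies
\begin{equation}\label{eq:D}
\dd D_t=2\chi_t(Y_t)\dot\Psi_t^{1/2}Y_t^\top\dd W_t+\chi_t(Y_t)^2\dd\Psi_t .
\end{equation}

Define the Brownian motion $B$ by $B_{\Psi_t}=\int_0^t\dot\Psi_s^{1/2}\dd W_s$, and let
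$\tau=\inf\{t\le t_j:U_{\Psi_t}\ge a(t)+\eta\}$.
Since $a$ is nondecreasing, $\PP(\tau\le t_j)\ge P-\epsilon$, and $U_{\Psi_\tau}=a(\tau)+\eta$ on this event. Up to time $\tau\wedge t_j$ we have $G_t(B_{\Psi_t})=I$, so $Y_t=B_{\Psi_t}$ by pathwise uniqueness.

Work on the event $\tau\in(t_{i-1},t_i]$, and put $\bar a=a_i+(1+\epsilon)\eta$. Then $D_\tau=a_i+\eta$. During $[\tau,t_i]$ both coefficients in \eqref{eq:D} vanish whenever $D_t\ge\bar a$. It\^o's formula for $((D_t-\bar a)^+)^3$ therefore gives $D_t\le\bar a$ on this interval. So $\bar a-D_t$ is a nonnegative local supermartingale there, hence a supermartingale, and it starts from $\epsilon\eta$. By Markov's inequality,
\[
\PP(D_{t_i}\le a_i\mid\mathcal F_\tau)\le\frac{\epsilon\eta}{(1+\epsilon)\eta}\le\epsilon .
\]
Thus $\PP(\exists i:D_{t_i}>b_i)\ge(1-\epsilon)(P-\epsilon)$. Let $\epsilon\to0$.
\end{proof}

\begin{thm}\label{thm:single}
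For every $t\in(0,T]$ and $z\ge0$,
\begin{equation}\label{eq:single}
\sup_{\mC}\PP\big(\|X_t-x_t\|^2_{M_t}>v_tz\big)=\PP(Z_1>z).
\end{equation}
For every $n\ge1$,
\begin{equation}\label{eq:two}
F(z)\le\PP(Z_1>z)\le2F(z),
\end{equation}
and $\PP(Z_1>z)/F(z)\to2$ as $z\to\infty$. The answer to Problem~\ref{pb:single} is $\sqrt{v_t\zeta_\delta}$, where $\zeta_\delta=\min\{z:\PP(Z_1>z)\le\delta\}$. For all $\delta,\varepsilon\in(0,1)$,
\begin{equation}\label{eq:quant}
q_\delta\le\zeta_\delta\le q_{\delta/2}<\gamma_{\varepsilon,\delta}.
\end{equation}
\end{thm}

\begin{proof}
By scaling, $Z_s$ has the law of $sZ_1$. So \eqref{eq:single} follows from Theorem~\ref{thm:coupling} and from Lemma~\ref{lem:attain} with $j=1$.

The lower bound in \eqref{eq:two} holds because $Z_1\ge\|B_1\|^2$. For $z>\kappa$, Lemma~\ref{lem:reflect} gives $\PP(Z_1>z)\le\PP(\tau_{z-\kappa}\le1)\le2F(z)$. Since $Z_1>\kappa$ almost surely, letting $z\downarrow\kappa$ shows $2F(\kappa)\ge1$, which covers $z\le\kappa$. For $u>z-\kappa>0$ we have
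\[
\PP(Z_1>z)\ge\PP(\tau_u\le1)\ge\frac{F(\kappa+u)}{\pi(1/(z-\kappa))}.
\]
Letting $u\downarrow z-\kappa$ and using $\pi(0+)=1/2$ gives the limit $2$.

Only the last inequality in \eqref{eq:quant} remains. Let $z=\gamma_{\varepsilon,\delta}$, so that $z>n$. By \eqref{eq:old},
\[
\delta=(1-\varepsilon^2)^{-n/2}e^{-\varepsilon^2z/2}\ge(z/n)^{n/2}e^{-(z-n)/2},
\]
because for fixed $z$ the middle expression is smallest at $\varepsilon^2=1-n/z$. Rescaling the integral that defines $F$ gives
\[
F(z)=(z/n)^{n/2}\int_n^\infty e^{-(z/n-1)y/2}\varphi(y)\dd y<\delta F(n).
\]
Finally $F(n)\le1/2$. Indeed, $\log(\|B_1\|^2/n)$ has density proportional to $\exp(\frac n2(x-e^x))$, which is smaller at $x>0$ than at $-x$. Hence $F(z)<\delta/2$.
\end{proof}

The system \eqref{eq:extremal} with $G_t\equiv I$ is linear and Gaussian, and its tail is exactly $F(z)$. By Theorem~\ref{thm:single}, its radius $\sqrt{v_tq_\delta}$ is not valid for all of $\mC$ when $\delta$ is small. Halving $\delta$ always repairs it, and no smaller constant factor does.

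\section{Exact Concentration of Trajectories}

We turn to Problem~\ref{pb:tube}. We first identify $P^*(r)$, then estimate it by an integral, and then apply the estimate on long horizons.

\subsection{Worst-Case Exit Probability of a Tube}

Given a tube $r$, define for $t\le T$ and $0\le s\le\Psi_T$
\begin{equation}\label{eq:beta}
b_t=e^{-2\psi_t}r_t^2-\kappa\Psi_t,\qquad
\beta(s)=\inf_{t:\,\Psi_t\ge s}b_t .
\end{equation}
Thus $\beta$ is the largest nondecreasing minorant of $b$, read in the clock $s=\Psi_t$.

\begin{thm}\label{thm:exact}
For the class $\mC$ of Assumptions~\ref{as:noise}--\ref{as:contr} and every $r:[0,T]\to[0,\infty]$,
\begin{align}
P^*(r)&=\PP\big(\exists t\le T:\ e^{2\psi_t}Z_{\Psi_t}>r_t^2\big)\label{eq:exact1}\\
&=\PP\big(\exists s\le\Psi_T:\ \|B_s\|^2>\kappa s+\beta(s)\big).\label{eq:exact2}
\end{align}
The supremum is unchanged if the drift is required to be linear. If $b_t$ is nondecreasing, it is attained by a linear system with additive noise.
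\end{thm}

\begin{proof}
Theorem~\ref{thm:coupling} gives ``$\le$'' in \eqref{eq:exact1}. The event in \eqref{eq:exact1} is the union of the sets $\{U^*_{\Psi_t}>b_t\}$ over those $t\in(0,T]$ with $r_t<\infty$. These sets are open in the separable space $C([0,\Psi_T];\R^n)$, so countably many of them have the same union. Its probability is therefore the supremum of the probabilities of finite subunions. By Lemma~\ref{lem:attain}, each of these is at most $P^*(r)$, even when only linear drifts are allowed. This proves \eqref{eq:exact1}.

The same event says that $U_s>b_t$ for some pair with $s\le\Psi_t$. Equivalently, $U_s>\beta(s)$ for some $s\le\Psi_T$, which gives \eqref{eq:exact2}.

If $b$ is nondecreasing, then $\beta(\Psi_t)=b_t$. The system \eqref{eq:extremal} with $G_t\equiv I$ has $Y_t=B_{\Psi_t}$, so its exit probability is \eqref{eq:exact2}.
\end{proof}

When $r_t^2$ is absolutely continuous, $b$ is nondecreasing exactly when
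\[
\tfrac{\dd}{\dd t}r_t^2\ge2c_tr_t^2+(n-1)\sig_t^2\quad\text{for almost every }t .
\]
Such a tube is valid for the whole nonlinear class as soon as it is valid for one linear Gaussian system. Any other tube with $\beta\ge0$ can be shrunk at no cost, since the radius
\[
\hat r_t^2=e^{2\psi_t}\big(\kappa\Psi_t+\beta(\Psi_t)\big)\le r_t^2
\]
has the same $\beta$ and hence $P^*(\hat r)=P^*(r)$.

\subsection{An Explicit Two-Sided Estimate}

The next theorem reduces \eqref{eq:exact2} to one quadrature. It is a nonasymptotic counterpart of the integral test of Dvoretzky and Erd\H{o}s \cite{de}, with constants independent of $n$.

\begin{thm}\label{thm:integral}
Let $r$ be any tube, with $\beta$ as in \eqref{eq:beta}. If $\limsup_{s\downarrow0}\beta(s)/s<\infty$, then $P^*(r)=1$. Otherwise $\beta>0$ on $(0,\Psi_T]$, and
\begin{equation}\label{eq:test}
\frac{\mI}{\mI+50}\le P^*(r)\le2\mI,\quad
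\mI=\int_0^{\Psi_T}k\Big(\frac{\beta(s)}s\Big)\frac{\dd s}s .
\end{equation}
The lower bound is read as $1$ if $\mI=\infty$. The constant $2$ is optimal for every $n$.
\end{thm}

\begin{proof}
Almost surely $\limsup_{s\downarrow0}U_s/s=\infty$, which gives the first claim by \eqref{eq:exact2}. In the other case, monotonicity gives $\beta>0$ on $(0,\Psi_T]$. Since $b_0\ge0$, also $\beta(0)\ge0$, and no crossing occurs at $s=0$.

\emph{Upper bound.} Take a partition $0<\eta=s_0<\dots<s_j=\Psi_T$ and put $u_i=\beta(s_{i-1})$. If $U_s>\beta(s)$ for some $s\ge\eta$, then $\tau_{u_i}\le s_i$ for some $i\ge1$. Consider the least such $i$. If $i\ge2$, then $\tau_{u_i}\ge\tau_{u_{i-1}}>s_{i-1}$. Hence, by Lemma~\ref{lem:reflect},
\begin{align*}
&\PP(\exists s\in[\eta,\Psi_T]:U_s>\beta(s))\\
&\quad\le\PP(\tau_{u_1}\le\eta)+\sum_i\PP(s_{i-1}<\tau_{u_i}\le s_i)\\
&\quad\le2F\Big(\kappa+\frac{\beta(\eta)}\eta\Big)+2\sum_i\int_{s_{i-1}}^{s_i}k\Big(\frac{u_i}s\Big)\frac{\dd s}s .
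\end{align*}
Let the mesh tend to $0$. The function $k$ is bounded and continuous, and $\beta$ has at most countably many discontinuities. So the sum converges to $\int_\eta^{\Psi_T}k(\beta(s)/s)\dd s/s\le\mI$. Then let $\eta\to0$ along a sequence on which $\beta(\eta)/\eta\to\infty$. This gives $P^*(r)\le2\mI$.

If $r$ is finite only at $T$, with $r_T^2=v_Tz$ and $z>\kappa$, then $\beta$ is constant and $\mI=F(z)$. So the constant $2$ is optimal by Theorem~\ref{thm:single}.

\emph{Lower bound.} We use the second moment method. The process $\xi_u=e^{-u/2}B_{e^u}$ is a stationary Ornstein--Uhlenbeck process with correlation $e^{-h/2}$ at lag $h$. Its semigroup $(S_h)$ is self-adjoint on $L^2$ of the standard Gaussian measure. For $u\le\log\Psi_T$ put $z_u=\kappa+e^{-u}\beta(e^u)$. Where $z_u<\infty$, put
\[
p_u=F(z_u),\quad\Lambda_u=\log\frac1{p_u},\quad
\omega_u=\frac{(z_u-\kappa)\varphi(z_u)}{p_u}.
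\]
Let $\phi_u(y)=\one_{\{\|y\|^2>z_u\}}-p_u$ and $C_u(h)=\langle\phi_u,S_h\phi_u\rangle$. We first show that
\begin{equation}\label{eq:claim}
2\omega_u\int_0^\infty C_u(h)\,\dd h\le50\,p_u ,
\end{equation}
dropping the subscript $u$ while doing so.

Let $m=\E(\|\xi_0\|^2\mid\|\xi_0\|^2>z)$. The identity $(2y\varphi(y))'=(n-y)\varphi(y)$ gives $m-n=2z\varphi(z)/p$. In particular $m>\max\{n,z\}$. By Jensen's inequality,
$pe^{\lambda m}\le\E e^{\lambda\|\xi_0\|^2}=(1-2\lambda)^{-n/2}$ for $0<\lambda<1/2$. The choice $2\lambda=1-n/m$ yields
\[
\Lambda\ge\frac12\int_n^m\frac{y-n}y\dd y\ge\frac{(m-n)^2}{4m}.
\]
Consequently
\begin{align}
\omega&=\Big(1-\frac\kappa z\Big)\frac{m-n}2\notag\\
&\le\frac{(m-n+1)(m-n)}{2m}\le2\Lambda+\frac12 .\label{eq:hazard}
\end{align}
By (F3), $C(h)\le p^{1+y}-p^2$ with $y=\tanh(h/4)$, and $\dd h=4\,\dd y/(1-y^2)$. Convexity of $y\mapsto p^{y/2}$ on $[0,1]$ gives
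\[
p^y-p\le(1-y)(1-\sqrt p)(p^{y/2}+\sqrt p).
\]
Since $\int_0^1p^{y/2}\dd y\le2/\Lambda$ and $\sqrt p\le2/(e\Lambda)$,
\[
\int_0^\infty C(h)\dd h\le4p\,(1-e^{-\Lambda/2})\,\frac{2+2/e}\Lambda .
\]
Now use \eqref{eq:hazard} and $(2+\frac1{2\Lambda})(1-e^{-\Lambda/2})\le\frac94$. The left side of \eqref{eq:claim} is at most $18(2+2/e)p<50p$, as claimed.

Let $\mU\subset(-\infty,\log\Psi_T]$ be a bounded Borel set on which $z_u$ is bounded, and let
\[
J=\int_{\mU}\omega_u\one_{\{\|\xi_u\|^2>z_u\}}\dd u,\qquad
\E J=\int_{\mU}\omega_up_u\,\dd u .
\]
For $h=|u-u'|$, the covariance of the indicators at $u$ and $u'$ is
$\langle S_{h/2}\phi_u,S_{h/2}\phi_{u'}\rangle\le\sqrt{C_u(h)C_{u'}(h)}$.
After multiplication by $\omega_u\omega_{u'}$, this is at most $\frac12(\omega_u^2C_u(h)+\omega_{u'}^2C_{u'}(h))$. By \eqref{eq:claim},
\[
\Var J\le\int_{\mU}2\omega_u^2\int_0^\infty C_u(h)\,\dd h\,\dd u\le50\,\E J .
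\]
If $J>0$, the event in \eqref{eq:exact2} occurs. Cauchy--Schwarz therefore gives $P^*(r)\ge\E J/(\E J+50)$. As $\mU$ increases to $\{u:z_u<\infty\}$, $\E J$ increases to $\mI$.
\end{proof}

\subsection{Application to Strongly Contracting Systems}\label{sec:strong}

When $c_t$ is negative, $\Psi_T$ can grow exponentially in $T$. The following tubes depend on it only through its logarithm, and they need no time grid. They are valid for either sign of $c_t$.

\begin{corollary}\label{cor:tube}
Fix $t_0\in(0,T]$ and $z>\kappa$, and let
\begin{align}
r_t^2&=e^{2\psi_t}\big(\kappa\Psi_t+(z-\kappa)\max\{\Psi_t,\Psi_{t_0}\}\big),\label{eq:tube}\\
\mI&=F(z)+(z-\kappa)\varphi(z)\log(\Psi_T/\Psi_{t_0}).\label{eq:I}
\end{align}
In particular $r_t^2=zv_t$ for $t\ge t_0$. The tube is valid at level $\delta$ if $\mI\le\delta/2$. It is not valid if $\mI>50\delta/(1-\delta)$.
\end{corollary}

\begin{proof}
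Here $\beta(s)=(z-\kappa)\max\{s,\Psi_{t_0}\}$. In \eqref{eq:test}, the range $s\le\Psi_{t_0}$ contributes $F(z)$. On the remaining range, $\beta(s)/s=z-\kappa$.
\end{proof}

For example, let $c_t\equiv c<0$ and $\sig_t$ be constant, and fix $n$, $t_0$ and $\delta$. Then $\log(\Psi_T/\Psi_{t_0})=2|c|T+\mO(1)$. Validity is monotone in $z$, so the two halves of the corollary show that the smallest valid $z$ is $2\log T+n\log\log T+\mO(1)$ as $T\to\infty$.

We finish by comparing with the two tubes of \cite{source}. With $t_0=T$ and $z=q_{\delta/2}$, the corollary gives the valid tube
\begin{equation}\label{eq:short}
r_t^2=e^{2\psi_t}\big(\Psi_Tq_{\delta/2}-(n-1)(\Psi_T-\Psi_t)\big).
\end{equation}
By \eqref{eq:quant}, it lies strictly inside the tube of \cite[Thm.~2]{source} for every $\varepsilon$.

Now let $c_t<0$, let $T/\Delta t$ be an integer, and put $t_i=i\Delta t$ and $\delta'=\delta\Delta t/T$. For $t\in(t_i,t_{i+1}]$, the radius of \cite[Thm.~3]{source} is\footnote{We read the segment term as in the proof given there, on the segment containing $t$ and with $\psi$ restarted at $t_i$. Restarting $\psi$ only makes that radius smaller.}
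\begin{equation}\label{eq:old3}
\big(\sqrt{v_t}+\sqrt{\Gamma_i}\big)\sqrt{\gamma_{\varepsilon,\delta'/2}},
\end{equation}
where $\Gamma_i=\int_{t_i}^{t_{i+1}}\sig_s^2e^{-2(\psi_s-\psi_{t_i})}\dd s$. Apply \eqref{eq:short} at level $\delta'$ on each horizon $[0,t_{i+1}]$ and take a union bound. This gives a valid tube whose squared radius on $(t_i,t_{i+1}]$ is at most
\[
e^{2\psi_t}\Psi_{t_{i+1}}q_{\delta'/2}\le(v_t+\Gamma_i)\,q_{\delta'/2}.
\]
By \eqref{eq:quant}, this radius is strictly smaller than \eqref{eq:old3} for every $\varepsilon$ and $\Delta t$.

\section{Case Study}

We evaluate the radii at the parameters of the aircraft example in \cite{source}: $n=6$, $T=2.5$, $\delta=10^{-4}$, $\varepsilon=0.9$ and $\Delta t=0.01$. The rate and metric of that experiment are not listed there, so we take $c_t\equiv-1$ and $\sig_t\equiv1$ for illustration. The numbers below are evaluations of formulas; no simulation is involved.

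For $n=6$,
\[
F(z)=e^{-z/2}\Big(1+\frac z2+\frac{z^2}8\Big),\qquad
\varphi(z)=\frac{z^2e^{-z/2}}{16}.
\]
At a single time, $\gamma_{\varepsilon,\delta}\approx35.04$, whereas \eqref{eq:quant} gives $27.85\le\zeta_\delta\le29.45$. The explicit radius $\sqrt{v_tq_{\delta/2}}$ is thus within $3\%$ of the smallest valid one.

For the trajectory, take $t_0=0.01$, so that $\log(\Psi_T/\Psi_{t_0})\approx8.895$. With $z=40.7$, formula \eqref{eq:I} gives $2\mI\approx9.6\times10^{-5}<\delta$. Table~\ref{tab} lists the resulting radii. At the final time the tube \eqref{eq:tube} is $21\%$ narrower than \eqref{eq:old3}, and its cross-section has less than a quarter of the volume.

\begin{table}[h]
\centering
\caption{Radii of tubes valid at level $10^{-4}$}\label{tab}
\begin{tabular}{lcc}
\hline
Tube & $t=0.5$ & $t=2.5$\\
\hline
\cite[Thm.~2]{source} & 30.8 & 4.17\\
Equation \eqref{eq:short} & 25.8 & 3.82\\
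\hline
\cite[Thm.~3]{source}, as in \eqref{eq:old3} & 4.70 & 5.72\\
Equation \eqref{eq:tube}, $t_0=0.01$ & 3.59 & 4.50\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

For systems that contract in a time-varying, state-independent metric and have bounded noise in that metric, one scalar process determines the worst-case exit probability of every tube of metric balls. This gives the optimal single-time radius, a sharp factor $2$ relative to the chi-square tail, and an integral criterion with universal constants. The optimality concerns the whole class $\mC$. A particular system may admit a smaller tube, but certifying it requires information beyond $n$, $c_t$ and $\sig_t$.

\end{document}
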